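\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ch}{char}

\title{\textbf{Characteristic-Dependent Linear Rank Inequalities in Eight Variables using Jordan Blocks as a Guide}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

For every integer $t\geq2$, we produce two linear inequalities with integer coefficients in the ranks of eight subspaces. The first is valid over a field exactly when the characteristic divides $t$, and the second exactly when it does not. Eight variables are therefore enough for every finite or co-finite set of primes. In the binary matrix method of Pe\~na and Sarria the number of variables has to grow with the primes, and five variables are known to be too few to distinguish any two characteristics. Our inequalities are explicit up to one absolute constant, and they form an infinite independent family.

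\medskip
\noindent\textbf{Keywords:} Linear rank inequality, field characteristic, Jordan form, low-rank perturbation.

\smallskip
\noindent{\footnotesize\textbf{Subject Classification: 68P30, 15A03}}

\section{Introduction}

The dimensions of the sums of a list of subspaces obey linear constraints, known as \emph{linear rank inequalities}. These constraints bound the performance of linear network codes and of linear secret sharing schemes. Some constraints are valid only over fields of certain characteristics, and are called \emph{characteristic-dependent}. Given a set of primes, it is natural to ask how many variables are needed for an inequality that is valid precisely in those characteristics.

At least six are needed, since the inequalities in up to five variables are completely known and do not depend on the characteristic \cite{DFZ5}; see also \cite[Section 1.1]{DFZ8}. For the set $\{2\}$ and its complement, seven variables suffice, by Blasiak, Kleinberg and Lubetzky \cite{BKL}; other inequalities for these two sets appear in \cite{DFZrate,BGILPS}. For $\{3\}$ and its complement, Dougherty, E.~Freiling and Zeger \cite{DFZ8} use eight. Arbitrary finite and co-finite sets are treated in \cite{Fr,DR,PS1}. The main theorem of Pe\~na and Sarria \cite[Theorem 3]{PS2} starts from a binary matrix whose rank drops by one exactly in the characteristics dividing $t$. It gives one inequality for $\{p:p\mid t\}$ and one for $\{p:p\nmid t\}$, and their explicit family needs at least $2t+3$ variables. Later constructions use access structures \cite{Pe} or networks \cite{PSa}; the latter needs $2t+3$ and $2t+4$ variables for these two sets.

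In all these families the number of variables is unbounded. For the method of \cite{PS2} this cannot be avoided. A guide matrix with $r$ rows uses more than $r$ variables, and its minors have absolute value at most $r!$. A fixed number of variables thus reaches only finitely many primes.

\medskip
\textbf{Organization of the work and contributions.} We show that the two sets of characteristics in the theorem of Pe\~na and Sarria can be obtained with \emph{eight variables, for every $t\geq2$} (Theorem \ref{thm:main}). The integer $t$ appears only in the coefficients. For each $n\geq8$ this gives infinitely many independent characteristic-dependent inequalities in $n$ variables, where \cite{PS2} lists $2\lfloor\frac{n-1}{2}\rfloor-4$ inequalities. The number eight is within two of the optimum. Section \ref{sec:entropy} fixes the notation, Subsection \ref{sec:statement} states the results, and Subsection \ref{sec:proof} proves them.

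Several ideas come from earlier work. Proving a conditional inequality and then removing the conditions with codimension bounds is the scheme of \cite{BKL,PS1,PS2}. Recording operators by subspaces goes back to von Staudt. K\"uhne, Pendavingh and Yashfe \cite{KPY} apply it to the Weyl algebra to separate characteristic zero from positive characteristic for multilinear matroids. The closest use of a fixed number of subspaces is by Sun \cite{Sun}. He encodes two operators and two subspaces in $20$ variables, with a penalty term and a rounding step, and obtains infinitely many inequalities that are valid over all fields. Our proof does not rely on any result from these papers.

\section{Entropy in Linear Algebra}\label{sec:entropy}

All vector spaces are finite dimensional over a field $\F$, which need not be finite. Characteristic zero is regarded as not dividing any positive integer. Following the correspondence between subspaces and random variables \cite{HRSV}, we write $\HH(U_1,\ldots,U_k)=\dim(U_1+\cdots+U_k)$. A list of subspaces inside $\HH$ or $\I$ always stands for its sum. We put $\HH(U\mid U')=\HH(U,U')-\HH(U')$ and $\I(U;U')=\dim(U\cap U')$. Conditional mutual information has the following meaning, which we use throughout:
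\begin{equation}\label{eq:cmi}
\I(U;U'\mid U'')=\HH(U\mid U'')-\HH(U\mid U',U'')=\dim\bigl(U\cap(U'+U'')\bigr)-\dim(U\cap U'').
\end{equation}

\begin{defn}
A homogeneous linear inequality in the joint entropies of $n$ variables is \emph{valid over $\F$} if all $n$-tuples of subspaces of all $\F$-vector spaces satisfy it. It is a \emph{linear rank inequality} if it is valid over every finite field. Let $\Pi$ be a nonempty proper subset of the primes. The inequality is a \emph{characteristic-dependent linear rank inequality for $\Pi$} if the finite fields over which it is valid are exactly those with characteristic in $\Pi$.
\end{defn}

Six of our eight variables are modelled on the following arrangement.

\begin{example}\label{ex:model}
Let $\kappa$ be an operator on a vector space $W$, and put $\Theta=1+\kappa$. Write the vectors of $W^4$ as $(x;y)=(x_1,x_2;y_1,y_2)$. The \emph{model} of $(W,\kappa)$ consists of two triples of subspaces:
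\begin{align*}
\hat A&=\{x_2=y_2=0\}, & \hat B&=\{x_1=y_1=0\}, & \hat C&=\{x_1=x_2,\ y_1=y_2\},\\
\hat P&=\{y_1=y_2=0\}, & \hat Q&=\{x_1=x_2=0\}, & \hat R&=\{x_1=y_1,\ x_2=\Theta y_2\}.
\end{align*}
For $W=\F$ and $\kappa=0$, these are three lines from each ruling of a quadric surface. In general, $\hat P\cap\hat R=0$, $\hat C+\hat P=\{y_1=y_2\}$, and
\begin{equation}\label{eq:defect}
\hat P\cap(\hat C+\hat R)=\{(x;0):x_1-x_2\in\im\kappa\}.
\end{equation}
In particular, $\I(\hat P;\hat R\mid\hat C)=\rank\kappa$. Also $\HH(\hat A)=2\dim W$ and $\I(\hat C;\hat Q)=\dim W$.
\end{example}

\subsection{Producing inequalities: How eight variables serve for every $t$}\label{sec:statement}

The variables are two triples $A,B,C$ and $P,Q,R$, called the \emph{main variables}, and two more variables $S,T$. We define three sums of nonnegative terms, none of which depends on $t$. Below, $U$ runs over the six main variables, and $\{U,U'\}$ runs over the six pairs contained in one of the triples.
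\begin{align*}
\Delta_1={}&\sum_{U}\I(U;S,T)+\sum_{\{U,U'\}}\bigl[\I(U;U'\mid S,T)+\HH(A,B,C,P,Q,R\mid U,U',S,T)\bigr]\\
&+\I(A;B\mid P,S,T)+\I(A;B\mid Q,S,T)+\I(A;B\mid R,S,T)+\I(P;Q\mid C,S,T),\\[4pt]
\Delta_2={}&\I(C,Q;T\mid S)+\I(A,B;Q\mid S)+\I(A;P,Q\mid B,C,S)+\I(B;P,Q\mid A,C,S)\\
&+\I(Q;A,B\mid P,R,S)+\I(P;R\mid A,B,Q,S)+\I(A;Q\mid P,S)+\I(B;P,Q\mid R,S),\\[4pt]
\Delta_3={}&\I(P;A,B,Q\mid C,R)+\I(Q;C,T\mid A,B,P)+\I(A;R\mid C,P,Q,T)\\
&+\I(A;C\mid P,R,T)+\I(A;R\mid B,C,T)+\I(B;A,C\mid R,T).
\end{align*}
Put $\Delta=\Delta_1+\Delta_2+\Delta_3$ and
\[
\Lambda_t=(t+1)\,\HH(A)-(2t+1)\,\I(A,B;P,Q\mid S)+t^2\,\I(P;R\mid C,S,T).
\]

\begin{thm}\label{thm:main}
There is a positive integer $M$ such that the following holds for every integer $t\geq2$ and every field $\F$.

(i) The inequality
\begin{equation}\label{eq:first}
\I(A;C\mid R,T)\leq\Lambda_t+Mt^2\Delta
\end{equation}
is valid over $\F$ if and only if $\ch\F$ divides $t$.

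(ii) The inequality
\begin{equation}\label{eq:second}
\I(A;R\mid T)\leq\Lambda_t+Mt^2\Delta
\end{equation}
is valid over $\F$ if and only if $\ch\F$ does not divide $t$.
\end{thm}

The counterexamples for both parts are obtained by taking $s=t$ in the next statement.

\begin{prop}\label{prop:examples}
For every field $\F$ and every integer $s\geq2$, there are eight subspaces over $\F$ such that $\Delta=0$, $\Lambda_t=(s-t)^2$ for all $t$, and
\[
\bigl(\I(A;C\mid R,T),\ \I(A;R\mid T)\bigr)=
\begin{cases}(0,1)&\text{if $\ch\F$ divides $s$,}\\ (1,0)&\text{otherwise.}\end{cases}
\]
\end{prop}

\begin{cor}
Every nonempty proper set of primes that is finite or co-finite has a characteristic-dependent linear rank inequality in eight variables, with integer coefficients.
\end{cor}

\begin{proof}
For a finite set, use (\ref{eq:first}) with $t$ the product of its elements. For a co-finite set, use (\ref{eq:second}) with $t$ the product of the missing primes.
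\end{proof}

For a fixed prime, \cite[Corollary 7]{PS2} gives a number of independent inequalities that is logarithmic in the number of variables. Here eight variables give infinitely many.

\begin{cor}
No inequality in the family (\ref{eq:first}), (\ref{eq:second}), $t\geq2$, is a nonnegative combination of the other members and of linear rank inequalities. In particular, for each prime $p$ there are infinitely many characteristic-dependent linear rank inequalities in eight variables that are valid in characteristic $p$ and independent in this sense.
\end{cor}

\begin{proof}
Fix a member with parameter $s$, and a finite field over which it is not valid. The tuple of Proposition \ref{prop:examples} violates it and satisfies the other member with parameter $s$. For $t\neq s$, the left sides are at most $1\leq(s-t)^2$, so both members with parameter $t$ hold. The tuple also satisfies every linear rank inequality.
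\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first describe the guide informally. Take two operators whose difference has rank one. Suppose that they become similar after we factor out $s$ independent eigenvectors of the first, with eigenvalue $0$, and $s$ of the second, with eigenvalue $1$. Then their difference has trace $s$, and its square vanishes exactly when the characteristic divides $s$. Moreover, a perturbation of rank one can shorten $s$ Jordan blocks only if their sizes are distinct, so the dimension grows at least quadratically in $s$. This allows a linear expression in the dimensions, namely $\Lambda_t$, to select the value $s=t$.

The proof has four steps:

\textbf{A. Finding an inequality for operators.}

\textbf{B. Conditional inequalities.}

\textbf{C. Removing the condition.}

\textbf{D. Counterexamples.}

\bigskip
\textbf{A. Finding an inequality for operators:} Let $Z$ and $\kappa$ be operators on $W$, and let $t\geq1$. We use the notation
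\begin{gather*}
N=\dim W,\qquad G=\im\kappa,\qquad g=\dim G,\qquad\Theta=1+\kappa,\\
Y_1=Z,\qquad Y_2=\Theta Z,\qquad Y=Y_1\oplus Y_2,\qquad K=\kappa Z|_G\colon G\to G.
\end{gather*}

\begin{claim}\label{cl:trace}
$\rank(K-t)\leq N+tg-\dim\ker Y_1^{t+1}-\dim\ker(Y_2-1)^t$.
\end{claim}

\begin{proof}
Let $D=\kappa Z=Y_2-Y_1$ and $J=\ker(Y_2-1)^t$. Define
\[
\psi\colon J\to G^t,\qquad\psi(v)=(Dv,DY_2v,\ldots,DY_2^{t-1}v),
\]
and let $J_0=\ker\psi$. If $v\in J_0$, every $Y_2^iv$ is a combination of $v,\ldots,Y_2^{t-1}v$. Hence $DY_2^iv=0$ and $Y_1^iv=Y_2^iv$ for all $i$. So $J_0$ lies in $\ker(DY_1^t)$ and in $\ker(Y_1-1)^t$. The latter space meets $\ker Y_1^{t+1}$ trivially. Since $DY_1^t=\kappa Y_1^{t+1}$ also vanishes on $\ker Y_1^{t+1}$, we get
\begin{equation}\label{eq:rankD}
\rank(DY_1^t)\leq N-\dim\ker Y_1^{t+1}-\dim J_0.
\end{equation}

The subspace $G'=\{u\in G:(0,\ldots,0,u)\in\im\psi\}$ has codimension at most $tg-\dim J+\dim J_0$ in $G$. Let $\psi(v)=(0,\ldots,0,u)$. Then $Y_1^iv=Y_2^iv$ for $i\leq t-1$, and so $Y_1^tv=Y_2^tv-u$. Expanding $D(Y_2-1)^tv=0$ gives $DY_2^tv=tu$. Therefore
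\[
DY_1^tv=tu-Ku.
\]
Thus $(K-t)G'\subseteq\im(DY_1^t)$. The claim follows by adding the codimension of $G'$ to (\ref{eq:rankD}).
\end{proof}

For a subspace $X\subseteq W\oplus W$, write $X_1=X\cap(W\oplus0)$ and $X_2=X\cap(0\oplus W)$.

\begin{claim}\label{cl:operators}
Suppose that $\HH(YX\mid X)$, $\dim YX_1$ and $\dim(Y-1)X_2$ are all at most $\varepsilon$. Then
\[
\rank(K-t)\leq(2t+2)N-(2t+1)\dim X+t^2g+7t^2\varepsilon.
\]
\end{claim}

\begin{proof}
Put $d=\dim X-N$, $a_j=\dim\ker Y_1^j$ and $b_j=\dim\ker Y_2^j$. We first show that
\begin{equation}\label{eq:step}
a_{j+1}\geq b_j+d-(j+2)\varepsilon\qquad(j\geq0).
\end{equation}
Impose three conditions on $x=(x_1,x_2)\in X$, in order. The first is $Yx,\ldots,Y^jx\in X$; it lowers the dimension by at most $j\varepsilon$. The second is $Y_2^jx_2=0$; it lowers the dimension by at most $N-b_j$. Now $Y^jx\in X_1$, so the third condition, $Y^{j+1}x=0$, lowers it by at most $\varepsilon$. The remaining space has dimension at least $b_j+d-(j+1)\varepsilon$, and $x\mapsto x_1$ sends it into $\ker Y_1^{j+1}$. The kernel of this map lies in $X_2\cap\ker Y^j$. On that space $Y-1$ is injective, so its dimension is at most $\varepsilon$. This proves (\ref{eq:step}).

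If two operators differ by rank at most $g$, their $j$-th powers differ by rank at most $jg$, by telescoping. For $j\geq1$ we have $Y_2^j=\Theta\,Y_1Y_2^{j-1}$, and $Y_1Y_2^{j-1}-Y_1^j$ has rank at most $(j-1)g$. Hence $b_j\geq a_j-(j-1)g$. Also $a_0=b_0=0$. Summing (\ref{eq:step}) over $0\leq j\leq t$ gives
\[
\dim\ker Y_1^{t+1}\geq(t+1)d-\binom t2g-\frac{(t+1)(t+4)}2\,\varepsilon.
\]

The proof of (\ref{eq:step}) used only the three hypotheses on $X$. These are unchanged if we replace $Y$ by $1-Y$ and exchange the two summands. So, with $a'_j=\dim\ker(Y_1-1)^j$ and $b'_j=\dim\ker(Y_2-1)^j$, we have $b'_{j+1}\geq a'_j+d-(j+2)\varepsilon$. Moreover $a'_j\geq b'_j-jg$. Summing over $0\leq j\leq t-1$ gives
\[
\dim\ker(Y_2-1)^t\geq td-\binom t2g-\frac{t(t+3)}2\,\varepsilon.
\]
By Claim \ref{cl:trace}, $\rank(K-t)\leq N-(2t+1)d+t^2g+(t^2+4t+2)\varepsilon$, which implies the claim.
\end{proof}

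\bigskip
\textbf{B. Conditional inequalities:} In this step and the next we use the following language, relative to a number $\delta\geq0$. We write $\alpha\lesssim\beta$ for $\alpha\leq\beta+O(\delta)$, and $\alpha\approx\beta$ for $|\alpha-\beta|=O(\delta)$. All implied constants are absolute: they do not depend on $t$, on the field, or on the subspaces. A space is \emph{small} if its dimension is $O(\delta)$. A property holds for \emph{almost all} vectors of a space if it holds on a subspace of codimension $O(\delta)$.

Three rules are used, each a bounded number of times. The codimension of an intersection is at most the sum of the codimensions. Codimension does not increase under inverse images by linear maps. By (\ref{eq:cmi}), if $\I(U;U'\mid U'')\lesssim0$, then almost all vectors of $U\cap(U'+U'')$ lie in $U''$. Whenever we decompose a vector along a sum of subspaces, we choose the summands to depend linearly on the vector.

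Let $A,B,C,P,Q,R,S,T$ be subspaces of $V$. In this step we assume the following condition, for some pair $(W,\kappa)$.
\begin{quote}
$(*)$ There is a linear map $\varphi\colon V\to W^4$ that vanishes on $S+T$ and maps each main variable $U$ injectively into the model space $\hat U$.
\end{quote}
In particular, each main variable meets $S+T$ trivially. We keep the notation of step A and take
\[
\delta=\Delta_2+\Delta_3+\bigl|N-\I(C;Q\mid S,T)\bigr|.
\]
The terms of $\Delta_2$ provide the operator $Z$ and the subspace $X$.

\begin{claim}\label{cl:X}
There are an operator $Z$ on $W$ and a subspace $X\subseteq W\oplus W$ with $\dim X\gtrsim\I(A,B;P,Q\mid S)$ that satisfy the hypotheses of Claim \ref{cl:operators} with $\varepsilon=O(\delta)$.
\end{claim}

\begin{proof}
\emph{The operator.} Let $C_0=C\cap(A+B+S)$ and $C_1=C\cap(Q+S)$. Since $C$ and $Q$ meet $S+T$ trivially,
\[
\dim C_1=\I(C;Q\mid S)=\I(C;Q\mid S,T)-\I(C,Q;T\mid S)\approx N.
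\]
So $\varphi(C_1)$ has codimension $O(\delta)$ in $\hat C\cap\hat Q$. Also $\dim(C_0\cap C_1)\leq\I(A,B;Q\mid S)$. As $\varphi$ is injective on $C$, it follows that $\varphi(C_0)\cap\hat Q$ is small. On a complement of this space in $\varphi(C_0)$, the map $(u,u;v,v)\mapsto u$ is injective. Hence there is an operator $Z$ on $W$ such that
\begin{equation}\label{eq:Z}
\varphi(c)\text{ has the form }(u,u;Zu,Zu)\text{ for almost all }c\in C_0.
\end{equation}

\emph{The subspace.} Let
\[
L=\{(a,b,p,q)\in A\times B\times P\times Q:\ a+b-p-q\in S\}.
\]
Then $\dim L\geq\I(A,B;P,Q\mid S)$. Each $l=(a,b,p,q)\in L$ determines $x,y\in W\oplus W$ with
\[
\varphi(p)=(x;0),\qquad\varphi(q)=(0;y),\qquad\varphi(a)=(x_1,0;y_1,0),\qquad\varphi(b)=(0,x_2;0,y_2).
\]
The term $\I(A;P,Q\mid B,C,S)$ shows that $a\in B+C+S$ for almost all $l$. The summand $c\in C$ of such an $a$ lies in $C_0$, and $\varphi(c)=(x_1,x_1;y_1,y_1)$. By (\ref{eq:Z}), $y_1=Zx_1$ for almost all $l$. The term $\I(B;P,Q\mid A,C,S)$ gives $y_2=Zx_2$ in the same way. Thus
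\[
L_0=\{l\in L:\ y_1=Zx_1,\ y_2=Zx_2\}
\]
has codimension $O(\delta)$ in $L$. By $(*)$, the map $l\mapsto x$ is injective on $L_0$. Let $X$ be its image. It has the required dimension.

\emph{The three hypotheses.} The term $\I(Q;A,B\mid P,R,S)$ shows that, for almost all $l\in L_0$, there are $p'\in P$ and $r\in R$ with $p'+q-r\in S$. Since $\varphi(p')+(0;y)\in\hat R$, we have
\[
\varphi(p')=(y_1,\Theta y_2;0,0)=(Yx;0).
\]
The term $\I(P;R\mid A,B,Q,S)$ shows that, for almost all $l$, the vector $p'$ is the third entry of some $l'\in L$. For almost all $l$ we then have $l'\in L_0$, and so $Yx\in X$. Therefore $\HH(YX\mid X)\lesssim0$.

If $x\in X_1$, then $\varphi(b)=0$, so $b=0$ and $a\in P+Q+S$. The term $\I(A;Q\mid P,S)$ shows that $a\in P+S$ for almost all $x\in X_1$. In that case $Zx_1=y_1=0$, that is, $Yx=0$. So $YX_1$ is small.

If $x\in X_2$, then $a=0$ and $b\in P+Q+S$. The term $\I(B;P,Q\mid R,S)$ shows that $b\in R+S$ for almost all $x\in X_2$. In that case $x_2=\Theta y_2=Y_2x_2$, that is, $Yx=x$. So $(Y-1)X_2$ is small.
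\end{proof}

With this choice of $Z$, the terms of $\Delta_3$ tie the left sides of our inequalities to $K$.

\begin{claim}\label{cl:test}
$\I(A;C\mid R,T)\lesssim\rank K$ and $\I(A;R\mid T)\lesssim\dim\ker K$.
\end{claim}

\begin{proof}
Let $A_0=A\cap(C+R+T)$ and $A_1=A\cap(R+T)$. Then
\[
\dim(A_0/A_1)=\I(A;C\mid R,T),\qquad\dim A_1=\I(A;R\mid T).
\]
For $a\in A_0$, let $w$ be the third coordinate of $\varphi(a)$. We show that almost all $a\in A_0$ have the following three properties.

\emph{(a) $\varphi(a)=(\Theta w,0;w,0)$.} The term $\I(A;R\mid B,C,T)$ gives, for almost all $a$, a vector $b\in B$ with $a+b\in C+T$. The term $\I(B;A,C\mid R,T)$ gives $b\in R+T$ for almost all $a$. Then $\varphi(b)\in\hat B\cap\hat R$ and $\varphi(a)+\varphi(b)\in\hat C$, which imply (a).

\emph{(b) $w\in ZG$.} The term $\I(A;R\mid C,P,Q,T)$ gives, for almost all $a$, a vector $q\in Q$ with $a-q\in C+P+T$. Write $\varphi(q)=(0;y)$. Since $\varphi(a)-\varphi(q)\in\hat C+\hat P$, we have $w=y_1-y_2$. The term $\I(Q;C,T\mid A,B,P)$ shows that, for almost all $a$,
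\[
q=a'+b'-p'\qquad\text{with }a'\in A,\ b'\in B,\ p'\in P.
\]
The tuple $(a',b',p',q)$ lies in $L$, and hence in $L_0$ for almost all $a$. Writing $\varphi(p')=(x;0)$, we obtain $w=Z(x_1-x_2)$. Finally, the term $\I(P;A,B,Q\mid C,R)$ gives $p'\in C+R$ for almost all $a$. Then $x_1-x_2\in G$ by (\ref{eq:defect}).

\emph{(c) $a\in A_1$ if and only if $\kappa w=0$.} By (a), $\kappa w=0$ is equivalent to $\varphi(a)\in\hat R$, and this holds if $a\in A_1$. The term $\I(A;C\mid P,R,T)$ gives, for almost all $a$, a vector $p\in P$ with $a-p\in R+T$. If $\varphi(a)\in\hat R$, then $\varphi(p)\in\hat P\cap\hat R=0$. So $p=0$ and $a\in A_1$.

Let $A'\subseteq A_0$ be a subspace of codimension $O(\delta)$ on which (a), (b) and (c) hold. By (a) and $(*)$, the map $a\mapsto w$ is injective on $A'$. By (b), there is a linear map $f\colon A'\to G$ with $Zf(a)=w$, and $f$ is injective too. Since $Kf(a)=\kappa w$, property (c) says that $\ker(Kf)=A'\cap A_1$. Therefore
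\[
\dim\bigl(A'/(A'\cap A_1)\bigr)\leq\rank K,\qquad\dim(A'\cap A_1)\leq\dim\ker K.\qedhere
\]
\end{proof}

This is the point where the characteristic enters. If $\ch\F$ divides $t$, then $\rank K=\rank(K-t)$. If it does not, then $K-t$ is injective on $\ker K$, so $\dim\ker K\leq\rank(K-t)$. Let $\theta$ denote $\I(A;C\mid R,T)$ in the first case and $\I(A;R\mid T)$ in the second. Claims \ref{cl:operators}, \ref{cl:X} and \ref{cl:test} give the conditional inequality: \emph{if $(*)$ holds, then}
\begin{equation}\label{eq:conditional}
\theta\leq(2t+2)N-(2t+1)\,\I(A,B;P,Q\mid S)+t^2\rank\kappa+O(t^2\delta).
\end{equation}

\bigskip
\textbf{C. Removing the condition:} Now let the eight subspaces be arbitrary, and take $\delta=\Delta$. The terms of $\Delta_1$ allow us to reach $(*)$ by shrinking the main variables.

\begin{claim}\label{cl:rounding}
There are a pair $(W,\kappa)$ and subspaces $U^0\subseteq U$ of codimension $O(\Delta)$, one for each main variable, such that $(A^0,B^0,C^0,P^0,Q^0,R^0,S,T)$ satisfies $(*)$ and
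\[
2N\approx\HH(A),\qquad N\approx\I(C;Q\mid S,T),\qquad\rank\kappa\approx\I(P;R\mid C,S,T).
\]
\end{claim}

\begin{proof}
Until the last paragraph of this proof, the letters $A,\ldots,R$ denote the images of the main variables in $V/(S+T)$. Let $\bar V$ be the sum of these images, and put $h=\frac14\dim\bar V$.

\emph{Dimensions.} By the second sum in $\Delta_1$, two spaces $U',U''$ of the same triple have small intersection, and their sum has codimension $O(\Delta)$ in $\bar V$. So $\HH(U')+\HH(U'')\approx4h$ for all three pairs in a triple, and each of the six spaces has dimension $\approx2h$. For such a pair, and for $U$ in the other triple, it follows that
\[
0\leq\I(U';U''\mid U)\approx2h-\I(U;U')-\I(U;U'').
\]
Thus $\I(U;U')+\I(U;U'')\lesssim2h$ always. The last four terms of $\Delta_1$ give
\[
\I(A;U)+\I(B;U)\approx2h\quad(U=P,Q,R),\qquad\I(C;P)+\I(C;Q)\approx2h.
\]
For distinct $U,U'\in\{P,Q,R\}$, the numbers $\I(A;U)+\I(A;U')$ and $\I(B;U)+\I(B;U')$ are both $\lesssim2h$, and their sum is $\approx4h$. So both are $\approx2h$. Using all three pairs, we get $\I(A;U)\approx\I(B;U)\approx h$ for $U=P,Q,R$. Then $\I(C;P)\lesssim2h-\I(A;P)\approx h$, and likewise for $Q$. Hence $\I(C;P)\approx\I(C;Q)\approx h$.

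\emph{The space $W$.} Let $W$ consist of the tuples
\[
(p_1,p_2,q_1,q_2)\in(A\cap P)\times(B\cap P)\times(A\cap Q)\times(B\cap Q)
\]
such that $p_1+p_2\in C$, $p_1+q_1\in R$ and $q_1+q_2\in C$. These three conditions have codimensions at most $\HH(P\mid C)$, $\HH(A\mid R)$ and $\HH(Q\mid C)$, each of which is $\approx h$. So $N=\dim W\gtrsim h$.

Regard $p_1,p_2,q_1,q_2$ as linear maps on $W$. If one entry of the sequence $p_2,p_1,q_1,q_2$ vanishes, each adjacent entry lies in one of the small spaces $A\cap C$, $B\cap C$, $P\cap R$, $Q\cap R$. Hence each of the four maps has small kernel. Since $P\cap Q$ and $A\cap B$ are small, the map
\[
\iota\colon W^4\to\bar V,\qquad\iota(x_1,x_2;y_1,y_2)=p_1(x_1)+p_2(x_2)+q_1(y_1)+q_2(y_2),
\]
has small kernel too. Therefore $N\approx h$. By construction, $\iota(\hat U)\subseteq U$ for $U=A,B,C,P,Q$, and $\iota(w,0;w,0)\in R$ for all $w\in W$.

\emph{The operator $\kappa$.} The space $\Gamma=\{(u,v)\in W^2:\iota(0,u;0,v)\in R\}$ has codimension at most $\HH(B\mid R)\approx h$ in $W^2$, so $\dim\Gamma\gtrsim N$. The map $(u,v)\mapsto v$ has small kernel on $\Gamma$, because $P\cap R$ and $\ker\iota$ are small. Hence there is an operator $\Theta$ on $W$ with $(\Theta v,v)\in\Gamma$ for almost all $v\in W$. Put $\kappa=\Theta-1$. Then $\iota$ sends almost all vectors of $\hat R$ into $R$.

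\emph{The map $\varphi$.} Choose a complement $V'$ of $\ker\iota$ in $W^4$, and put $\tilde U=\hat U\cap V'\cap\iota^{-1}(U)$ for each of the six spaces. Then $\tilde U$ has codimension $O(\Delta)$ in $\hat U$. Comparing dimensions, $\iota(\tilde U)$ has codimension $O(\Delta)$ in $U$. Since $\iota$ is injective on $V'$, all joint entropies of the six spaces agree with those of the model up to $O(\Delta)$. Choose a linear map $\bar\varphi\colon V/(S+T)\to W^4$ such that $\bar\varphi\iota$ is the identity on $V'$.

We now return to $V$. Let $\varphi$ be the quotient map followed by $\bar\varphi$. Let $U^0\subseteq U$ be a subspace that the quotient map sends isomorphically onto $\iota(\tilde U)$. Its codimension is $O(\Delta)$, because $\I(U;S,T)\leq\Delta$. Condition $(*)$ holds by construction, and the three estimates follow from the values in Example \ref{ex:model}.
\end{proof}

Replacing each $U$ by $U^0$ changes every joint entropy of the eight variables by $O(\Delta)$. So the number $\delta$ of step B, computed for the new tuple, is $O(\Delta)$. Apply (\ref{eq:conditional}) to the new tuple, and use Claim \ref{cl:rounding} to return to the original one. We obtain
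\[
\theta\leq\Lambda_t+O(t^2\Delta).
\]
Any positive integer $M$ above this last absolute constant gives the ``if'' parts of Theorem \ref{thm:main}.

\bigskip
\textbf{D. Counterexamples:} It remains to prove Proposition \ref{prop:examples}. Fix $\F$ and $s\geq2$.

\emph{The operators.} Let $W=W'\oplus W''$, where $W'$ has basis $e_0,\ldots,e_s$. On $W'$, put $Ze_0=0$ and $Ze_i=e_{i-1}$ for $i\geq1$. On $W''$, let $Z$ have Jordan blocks of sizes $2,\ldots,s$ with eigenvalue $0$, and of sizes $1,\ldots,s-1$ with eigenvalue $1$. Then $N=s^2+s$. Write
\[
z(z-1)^s=z^{s+1}-\sum_{i=1}^s\gamma_iz^i,
\]
so that $\gamma_1=\pm1$ and $\gamma_s=s$. Define $\kappa e_{i-1}=\gamma_ie_s$ for $1\leq i\leq s$, and let $\kappa$ vanish on $e_s$ and on $W''$. Then $\rank\kappa=1$ and $\kappa^2=0$, so $\Theta$ is invertible. On $W'$, the operator $Y_2=\Theta Z$ is a companion matrix of $z(z-1)^s$. On $W''$ it equals $Z$. The sizes of the Jordan blocks are therefore as follows.
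\[
\begin{array}{c|cc}
 & \text{eigenvalue }0 & \text{eigenvalue }1\\ \hline
Y_1 & 2,\ldots,s+1 & 1,\ldots,s-1\\
Y_2 & 1,\ldots,s & 1,\ldots,s
\end{array}
\]
So the operator induced by $Y_1$ on $W/\ker Y_1$ is similar to the operator induced by $Y_2$ on $W/\ker(Y_2-1)$. Let $X\subseteq W\oplus W$ be the inverse image of the graph of a similarity. Then
\[
YX\subseteq X,\qquad X_1=\ker Y_1\oplus0,\qquad X_2=0\oplus\ker(Y_2-1),\qquad\dim X=N+s.
\]

\begin{claim}\label{cl:vector}
There is $w\in W$ such that $x^0=(w,\Theta w)$ lies in $X$ and $x^0_1-x^0_2=e_s$.
\end{claim}

\begin{proof}
The space $\Omega=\{w:(w,\Theta w)\in X\}$ has dimension at least $s$. Since $w-\Theta w=-\kappa w$, it is enough to show that $\kappa\Omega\neq0$. Suppose that $\kappa\Omega=0$. For $w\in\Omega$ we then have $(w,w)\in X$, and so $(Zw,\Theta Zw)\in X$. Thus $Z\Omega\subseteq\Omega$, and $\Omega$ contains a vector $w\neq0$ with $Y_1w=Y_2w=\lambda w$, where $\lambda\in\{0,1\}$. One of $(w,0)$ and $(0,w)$ lies in $X$, according to the value of $\lambda$. Since their sum lies in $X$, both do. Then $Y_1w=0$ and $Y_2w=w$, a contradiction.
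\end{proof}

\emph{The relations.} Let $\cE$ be the external direct sum of the six model spaces of $(W,\kappa)$. Let $\cR$ be the kernel of the summation map $\cE\to W^4$; we call its elements \emph{relations}. We write $[v]_U$ for a vector $v\in\hat U$ placed in the summand $\hat U$. The component of a relation in that summand is its \emph{$U$-term}. For $u,v\in W$ and $x\in X$, the following are relations:
\begin{align*}
\rho(u)&=[u,0;Zu,0]_A+[0,u;0,Zu]_B-[u,u;Zu,Zu]_C,\\
\pi(v)&=[0,0;v,v]_C-[0,0;v,v]_Q,\\
\xi(x)&=[x_1,x_2;0,0]_P+[0,0;x_1,\Theta^{-1}x_2]_Q-[x_1,x_2;x_1,\Theta^{-1}x_2]_R,\\
\mu(x)&=[x_1,0;Zx_1,0]_A+[0,x_2;0,Zx_2]_B-[x_1,x_2;0,0]_P-[0,0;Zx_1,Zx_2]_Q.
\end{align*}
Let $\cR_S$ be the span of all of them. With $w$ and $x^0$ as in Claim \ref{cl:vector}, the relation $\omega=\xi(x^0)+\pi(w)$ involves only $C$, $P$ and $R$. Let $\cR_0=\langle\mu(x^0),\omega\rangle\subseteq\cR_S$.

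Next put $e=e_{s-1}=Zx_1^0-Zx_2^0$, so that $\kappa e=se_s$, and let
\[
a=(\Theta e,0;e,0),\quad b=(0,\Theta e;0,e),\quad q=(0,0;Zx^0_1,Zx^0_2),\quad p=(\Theta e+u_0,u_0;0,0).
\]
Here $u_0\in W$ is chosen so that $p$ is not in the span of $(x^0;0)$ and $(\kappa e,0;0,0)$. This is possible because $N>2$. Let $\cR_T$ be spanned by $\cR_0$ and the four relations
\begin{align*}
\eta&=[b]_B-[b]_R, & \nu&=[a]_A-[\kappa e,0;0,0]_P-[e,0;e,0]_R,\\
\sigma&=[a]_A+[b]_B-[a+b]_C, & \tau&=[a]_A-[p]_P-[q]_Q-[a-p-q]_C.
\end{align*}

\emph{The eight subspaces.} Let $V_0=\cE/\cR_0$ and $V=V_0\oplus\cR$. The main variables are the images in $V_0$ of the six summands of $\cE$. Each summand embeds, since no nonzero relation has only one term. Put
\[
S=(\cR_S/\cR_0)\oplus\cR,\qquad T=\bigl((\cR_T/\cR_0)\oplus0\bigr)+\{(r+\cR_0,\,r):r\in\cR\}.
\]
This is the usual two-out-of-two secret sharing of $\cR$ between $S$ and $T$. We have
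\[
S\cap V_0=\cR_S/\cR_0,\qquad T\cap V_0=\cR_T/\cR_0,\qquad(S+T)\cap V_0=\cR/\cR_0.
\]
So the linear dependencies among the main variables form the space $\cR_0$ in $V$, the space $\cR_S$ modulo $S$, the space $\cR_T$ modulo $T$, and the space $\cR$ modulo $S+T$. For instance, $A\cap(B+C+S)$ consists of the $A$-terms of those relations in $\cR_S$ that involve only $A,B,C$. We use this description and (\ref{eq:cmi}) to evaluate each term.

\emph{The sum $\Delta_1$.} Modulo $S+T$, the main variables form the model, and each of them embeds. Since $\Theta$ is invertible, any two spaces of one triple are complementary. Each of $\hat P,\hat Q,\hat R$ is the sum of its intersections with $\hat A$ and $\hat B$. Likewise $\hat C$ is the sum of its intersections with $\hat P$ and $\hat Q$. Hence $\Delta_1=0$. Moreover, $\HH(A)=2N$ and $\I(P;R\mid C,S,T)=1$.

\emph{The sum $\Delta_2$.} An element of $\cR_S$ has the form $\rho(u)+\pi(v)+\xi(x')+\mu(x)$. Its $C$-term vanishes exactly when $u=v=0$, its $R$-term exactly when $x'=0$, and its $P$-term exactly when $x=x'$.
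\begin{itemize}
\item Every element of $\cR$ that involves only $C,Q$ is some $\pi(v)$. So $\I(C,Q;T\mid S)=0$.
\item No nonzero element of $\cR_S$ involves only $A,B,Q$. So $\I(A,B;Q\mid S)=0$.
\item Every $A$-term or $B$-term in $\cR_S$ is the corresponding term of some $\rho(u)$. So $\I(A;P,Q\mid B,C,S)$ and $\I(B;P,Q\mid A,C,S)$ vanish.
\item An element without $C$-term is $\xi(x')+\mu(x)$. It has the $Q$-term of $\xi(x'-Yx)$ and the $P$-term of $\mu(x-x')$. So $\I(Q;A,B\mid P,R,S)$ and $\I(P;R\mid A,B,Q,S)$ vanish.
\item An element involving only $A,P,Q$ is $\mu(x)$ with $x\in X_1$, and it has no $Q$-term. So $\I(A;Q\mid P,S)=0$.
\item An element involving only $B,P,Q,R$ is $\xi(x')+\mu(x)$ with $x\in X_2$. It has the $B$-term of $\xi(x)+\mu(x)$, which involves only $B,R$ because $Yx=x$. So $\I(B;P,Q\mid R,S)=0$.
\end{itemize}
Thus $\Delta_2=0$. The elements of $\cR_S$ involving only $A,B,P,Q$ are the $\mu(x)$, and no nonzero relation involves only $A,B$ or only $P,Q$. Hence $\I(A,B;P,Q\mid S)=N+s$, and
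\[
\Lambda_t=(2t+2)N-(2t+1)(N+s)+t^2=(s-t)^2.
\]

\emph{The sum $\Delta_3$.} Write the elements of $\cR_T$ as combinations of $\mu(x^0),\omega,\eta,\sigma,\nu,\tau$. The $B$-term of $\mu(x^0)$ is nonzero, because $x_2^0=\Theta w\neq0$. It is not a multiple of $b$, because $Z\Theta e=e_{s-2}+se_{s-1}\neq e$. Also $q\neq0$, because $e\neq0$.
\begin{itemize}
\item Every $P$-term in $\cR_0$ is a multiple of that of $\omega$. So $\I(P;A,B,Q\mid C,R)=0$.
\item Every $Q$-term in $\cR_T$ is a multiple of that of $\mu(x^0)\in\cR_0$. So $\I(Q;C,T\mid A,B,P)=0$.
\item In a combination without $B$-term, the coefficient of $\mu(x^0)$ is zero. Its $A$-term is then a multiple of $a$. The relations $\tau$ and $\nu$ show that $\I(A;R\mid C,P,Q,T)$ and $\I(A;C\mid P,R,T)$ vanish.
\item In a combination without $P$-term, the coefficient of $\tau$ is zero, by the choice of $p$. If there is no $Q$-term either, the coefficient of $\mu(x^0)$ is zero too. The $A$-term and the $B$-term are then multiples of $a$ and $b$. The relations $\sigma$ and $\eta$ show that $\I(A;R\mid B,C,T)$ and $\I(B;A,C\mid R,T)$ vanish.
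\end{itemize}
Thus $\Delta_3=0$.

\emph{The left sides.} The third item above and the relation $\sigma-\eta$ give $A\cap(C+R+T)=\langle a\rangle$. Hence $\I(A;C\mid R,T)+\I(A;R\mid T)=1$. If $\ch\F$ divides $s$, then $\kappa e=0$, and $\nu$ shows that $\I(A;R\mid T)=1$. Otherwise $\Theta e\neq e$, so $a\notin\hat R$ and $\I(A;R\mid T)=0$. This proves Proposition \ref{prop:examples} and completes the proof of Theorem \ref{thm:main}. \qed

\begin{rem}
We have not computed $M$. The coefficients of our inequalities, and the dimensions of our counterexamples, are $O(t^2)$. Some polynomial growth of integer coefficients is unavoidable. Indeed, there are at most $(2k+1)^{255}$ inequalities in eight variables with integer coefficients of absolute value at most $k$, while the squarefree integers have positive density and give distinct sets of primes.

Our inequalities have the same sets of characteristics as those of \cite{PS2}, but we do not claim that they imply them. By Theorem \ref{thm:main} and \cite{DFZ5}, the least number of variables for a nonempty proper finite or co-finite set of primes is six, seven or eight. We do not know whether seven always suffice.
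\end{rem}

\end{document}
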